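# Homotopy Path of the Box-Constrained Lasso and Its Worst-Case Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cost of a homotopy algorithm is governed by the number of linear segments of the regularization path. For the classical Lasso in $n$ variables, the worst case is $(3^n+1)/2$. A box constraint $\|Wx\|_\infty\le\kappa$ gives each variable five states in place of three, which suggests a worst case of order $5^n$.

For problems with a unique solution at every penalty value, we show that the growth rate depends on the weights in $W$. With equal positive weights there are at most $(n+1)^23^n$ segments. The worst case over positive weights whose ratios are at most $R$ is $3^{n+o(n)}$ if and only if $R$ is subexponential in $n$, and it has order $5^n$ once $R\ge840^{n-1}$. More generally, the rate is exactly three for least squares with any fixed convex piecewise linear coordinate penalty that has a compact domain and at least two pieces, however many pieces it has. Without compactness, the rate is at most five.

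**AMS Subject Classification:** 90C20, 90C25, 90C31

**Key Words:** Lasso, homotopy, box constraints, regularization path, worst-case complexity

## 1. Introduction

The solution of the Lasso [1] is piecewise linear in the regularization parameter, and the homotopy method [2, 3] computes it one segment at a time. Liang and Wang [4] extended the method to a model with weighted box constraints, which keep any single variable from dominating. They proved termination under two non-degeneracy assumptions. Methods that terminate in the presence of ties are now available for the Lasso [5] and for its strictly convex, linearly constrained version [6]. These results leave open how long the path can be.

Without the box, the answer is known. The path is short for sufficiently sparse signals and incoherent designs [7], while Mairal and Yu [8] showed that the worst case is exactly $(3^n+1)/2$ segments, about half of all sign vectors. Exponential paths also occur for support vector machines [9]. With the box, counting states gives the bound $5^n$. For a piecewise linear penalty [10] with $p$ pieces it gives $(2p+1)^n$. We know of no earlier worst-case bound with a smaller base.

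In this paper we show that counting states can overestimate the path length by an exponential factor. Assuming that the solution is unique for each parameter value, we prove the following.

- With equal positive weights, the worst case lies between $(3^n+1)/2$ and $(n+1)^23^n$. Thus the box costs at most a quadratic factor.
- The worst-case rate over positive weights with ratios at most $R$ is three exactly when $\log R=o(n)$. For unrestricted weights, the worst case lies between $5^{n-1}$ and $(5^n+2^{n+1})/3$.
- For least squares with a fixed convex piecewise linear coordinate penalty having at least two pieces, the rate is three if the domain is compact, and between three and five otherwise.

The main upper bound, Theorem 1, counts state patterns for an arbitrary convex loss and needs neither uniqueness nor non-degeneracy. It rests on an estimate for Bregman distances, a standard tool in regularization theory [11]. The lower bound uses the idea, familiar from [8, 12], of adding a variable that forces the existing path to be retraced.

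## 2. The Homotopy Path of the Box-Constrained Lasso

The model of [4] is

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\|x\|_1\quad\text{s.t.}\quad\|Wx\|_\infty\le\kappa,\tag{1}$$

with $A\in\mathbb R^{m\times n}$, $\lambda,\kappa>0$ and $W=\mathrm{Diag}(w_1,\dots,w_n)$, $w_i\ge0$. Put $\kappa_i=\kappa/w_i\in(0,\infty]$ and $c=A^T(y-Ax)$. A feasible $x$ is optimal exactly when

$$\begin{cases}|c_i|\le\lambda&\text{if }x_i=0,\\ c_i=\lambda\,\mathrm{sgn}(x_i)&\text{if }0<|x_i|<\kappa_i,\\ c_i\,\mathrm{sgn}(x_i)\ge\lambda&\text{if }|x_i|=\kappa_i.\end{cases}\tag{2}$$

An index is *free* in the second case. It is *critical* if it is not free and $|c_i|=\lambda$.

Model (1) is a special case of

$$\min_x\ \ell(x)+\lambda J(x),\qquad J(x)=\sum_{i=1}^n\rho_i(x_i).\tag{3}$$

Here $\ell$ is a finite convex function, possibly plus the indicator function of a polyhedron. Each $\rho_i$ is continuous, convex and piecewise linear, with finitely many pieces, on a closed interval of positive length. It equals $+\infty$ elsewhere.

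A *piece* of $\rho_i$ is a maximal closed interval on which it is affine, and a *knot* is a finite endpoint of a piece. The *state* of $x_i$ is the knot, or the interior of the piece, that contains it. The *pattern* of $x$ is the list of its $n$ states. In model (1) the five states are

$$\{-\kappa_i\},\quad(-\kappa_i,0),\quad\{0\},\quad(0,\kappa_i),\quad\{\kappa_i\}.$$

A pattern therefore records the index sets and signs maintained by the algorithm of [4].

Define

$$\delta=\min\ |\mathrm{slope}(P)-\mathrm{slope}(P')|\cdot\mathrm{length}(P'),\tag{4}$$

where the minimum is over all $i$ and all ordered pairs of adjacent pieces $P,P'$ of $\rho_i$. If there is no finite term, set $\delta=\infty$. In model (1), $\delta=2\min_i\kappa_i$.

By the polyhedral sum rule [13, Theorem 23.8], every minimizer $x$ of (3) has a subgradient $g\in\partial J(x)$ with $-\lambda g\in\partial\ell(x)$. For a sequence of such triples $(\lambda^s,x^s,g^s)$, write

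$$D(s,t)=J(x^t)-J(x^s)-\langle g^s,x^t-x^s\rangle=\sum_{i=1}^n\int_{x_i^s}^{x_i^t}\big(\rho_i'(\xi)-g_i^s\big)\,d\xi.\tag{5}$$

Every term of this sum is nonnegative, and each integrand has constant sign.

## 3. Complexity Analysis

Statements about segments refer to the least squares loss and use the following assumption. It holds, for example, when $A$ has full column rank.

**Assumption 3.1.** (Unique Solution Assumption). For each $\lambda>0$ there is exactly one minimizer $x(\lambda)$.

A *segment* is a maximal subinterval of $(0,\infty)$, of positive length, on which $x(\lambda)$ is affine. Let $N(W)$ be the largest number of segments of model (1) over all $m,A,y$ satisfying Assumption 3.1.

**Lemma 3.1.** *Let $\ell(x)=\frac12\|Ax-y\|_2^2$ in (3). Under Assumption 3.1, the path is continuous and piecewise affine. Its number of segments equals the number of patterns that hold on an interval of positive length.*

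*Proof.* For a fixed pattern, the optimality conditions are linear equations and inequalities in $(\lambda,x)$. Their solution set is convex, so by uniqueness it is the graph of an affine function on an interval. One-sided limits of minimizers are minimizers, which gives continuity.

It remains to see that the pattern is constant in the interior of a segment. There, a nonconstant coordinate cannot reach an end of its domain. It cannot cross an interior knot either, because $c_i/\lambda$ would jump. □

### Upper bounds

The next lemma shows that a large Bregman distance along the path requires a large change in the penalty.

**Lemma 3.2.** *If $\lambda^s\ge\lambda^t>0$, then $D(s,t)\le|J(x^t)-J(x^s)|$.*

*Proof.* Convexity of $\ell$ and optimality of $x^t$ give

$$\lambda^s\langle g^s,x^t-x^s\rangle\ \ge\ \ell(x^s)-\ell(x^t)\ \ge\ \lambda^t\big(J(x^t)-J(x^s)\big).\tag{6}$$

Hence $0\le D(s,t)\le(1-\lambda^t/\lambda^s)\big(J(x^t)-J(x^s)\big)$. □

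While these distances stay small, each coordinate is confined to a triple of states, and the triple changes at most once.

**Lemma 3.3.** *Let $g^s\in\partial J(x^s)$ for $s=1,\dots,K$, and suppose that $D(s,t)<\delta/2$ whenever $s<t$. Then the points $x^s$ have at most $(n+1)3^n$ patterns.*

*Proof.* Fix $i$. Let $P^s$ be a piece of $\rho_i$ whose slope is nearest to $g_i^s$. Since $g_i^s\in\partial\rho_i(x_i^s)$, we have $x_i^s\in P^s$. For a piece $P$, let $U(P)$ be the union of $P$ and the interiors of its adjacent pieces. We claim that

$$x_i^t\in U(P^s)\qquad\text{for all }t\ge s.\tag{7}$$

Otherwise a whole piece $P'$ adjacent to $P^s$ lies between $x_i^s$ and $x_i^t$. By the choice of $P^s$,

$$|\mathrm{slope}(P')-g_i^s|\ge\tfrac12|\mathrm{slope}(P')-\mathrm{slope}(P^s)|.$$

Then (4) and (5) give $D(s,t)\ge\delta/2$, a contradiction.

Let $\tau_i$ be the first $s$ with $P^s\ne P^1$, if there is one. Before $\tau_i$, the coordinate lies in $P^1$, which contains at most three states. By (7), $P^{\tau_i}$ is adjacent to $P^1$, and from $\tau_i$ onwards the coordinate lies in $U(P^1)\cap U(P^{\tau_i})$. This set consists of the interiors of the two pieces and their common knot, so it also contains three states.

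The times $\tau_i$ cut the sequence into at most $n+1$ runs. Each run has at most $3^n$ patterns. □

**Theorem 1.** *Consider any set of minimizers of (3), for any values of $\lambda>0$, on which $J$ varies by at most $\Omega<\infty$. These minimizers have at most*

$$(n+1)\left(1+\frac{2\Omega}{\delta}\right)3^n$$

*patterns.*

*Proof.* Choose one minimizer for each pattern. Divide them according to the value of $J$ into at most $1+\lfloor2\Omega/\delta\rfloor$ classes, so that values within a class differ by less than $\delta/2$. Order each class by nonincreasing $\lambda$. By Lemma 3.2, Lemma 3.3 applies to each class. □

**Corollary 3.1.** *If all weights are positive and $\max_iw_i/\min_iw_i\le R$, then*

$$N(W)\le(n+1)(nR+1)3^n.$$

*Proof.* Take $\Omega=\sum_i\kappa_i$ and $\delta=2\min_i\kappa_i$, and use Lemma 3.1. □

The same bound holds for the number of patterns under the logistic loss. Theorem 1 also covers the dual of support vector regression with $n$ observations and kernel matrix $Q\succeq0$:

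$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-y^T\alpha+\varepsilon\|\alpha\|_1\quad\text{s.t.}\quad\|\alpha\|_\infty\le C,\quad\textstyle\sum_i\alpha_i=0.$$

Its $\varepsilon$-path [14] visits at most $(n+1)^23^n$ of the $5^n$ patterns.

We next give a bound that holds for all weights. It shows that $(5^n+1)/2$, the direct analogue of the formula in [8], is not attained when $n\ge2$.

**Theorem 2.** *For every $W$, we have $N(W)\le(5^n+2^{n+1})/3$.*

*Proof.* We use the following inequality of Yuzvinsky [15]: if $V\subseteq\mathbb F_2^k$ and $|V|>2^a$ for an integer $a\ge0$, then

$$|V+V|\ge2^{a+1}.\tag{8}$$

It follows from Kneser's theorem [16], which gives $|V+V|\ge2|V+H|-|H|$ for the stabilizer $H$ of $V+V$. If $|H|\ge2^{a+1}$, then (8) is immediate. Otherwise $|H|$ divides both $2^a$ and $|V+H|$, so $|V+H|\ge2^a+|H|$, and (8) follows.

The path satisfies $\|x(\lambda)\|_1\le\|\bar x\|_1$ for any box-constrained least squares solution $\bar x$. We may therefore replace infinite bounds $\kappa_i$ by finite ones that are never reached. Write $\kappa(T)=\sum_{i\in T}\kappa_i$.

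Let $x=x(\lambda)$ and $x'=x(\mu)$, with $\lambda>\mu$, have different patterns but the same support $S$ and the same set $F$ of free indices. Let $T\subseteq S$ be the set where their signs differ. By uniqueness, the second inequality in (6) is strict. The proof of Lemma 3.2 also gives $\|x'\|_1\ge\|x\|_1$. Hence, with $c$ evaluated at $x$,

$$\sum_{i\in S}c_i(x_i'-x_i)>0.$$

By (2), the $i$th term is at most $\lambda\kappa_i$ on $F\setminus T$, at most $-2\lambda\kappa_i$ on $T\setminus F$, and nonpositive elsewhere. Thus $\kappa(F\setminus T)>2\kappa(T\setminus F)$, and so

$$\kappa(T)<\kappa(F).\tag{9}$$

Fix $S$ with $|S|=k$, and list its subsets as $F_0=\emptyset,F_1,\dots,F_{2^k-1}$ in order of nondecreasing $\kappa(\cdot)$. Let $V_r\subseteq\mathbb F_2^S$ encode the sign vectors that occur with support $S$ and free set $F_r$. By (9), $|V_0|\le1$, and $|V_r+V_r|\le r$ for $r\ge1$. Then (8) gives $|V_r|\le2^{\lfloor\log_2r\rfloor}$. The support $S$ therefore carries at most

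$$1+\sum_{a=0}^{k-1}4^a=\frac{4^k+2}{3}$$

patterns. Summing over $S$ proves the bound. □

### Lower bounds

We build long paths one variable at a time. A *system* consists of a positive definite matrix $G$ of order $k$, a vector $b$ and bounds $\kappa_1,\dots,\kappa_k$. For an input $u\in\mathbb R$, let $x(u,\lambda)$ minimize

$$\tfrac12x^TGx-u\,b^Tx+\lambda\|x\|_1\quad\text{s.t.}\quad|x_i|\le\kappa_i.$$

This minimizer is continuous in $(u,\lambda)$ and satisfies (2) with $c=ub-Gx$. A pattern occurs *strictly* if no index is critical. It then persists under small changes of the parameters.

A system *sweeps* a set $\mathcal S$ of patterns if each of them occurs strictly along every continuous curve in $\mathbb R\times[1,2]$ that joins a point with $u\le-1$ to a point with $u\ge1$.

Put $L=b^TG^{-1}b$ and $\varphi=b^Tx(u,\lambda)$. Since $c^Tx\ge0$, we have $x^TGx\le u\varphi$. Also $\varphi^2\le L\,x^TGx$ by the Cauchy–Schwarz inequality. Hence

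$$\varphi=\theta u\qquad\text{for some }\theta=\theta(u,\lambda)\in[0,L].\tag{10}$$

The empty system has $L=0$ and sweeps the single empty pattern.

**Lemma 3.4.** *Suppose that a system sweeps $\mathcal S$, and let $0<h<\infty$ satisfy $24L\le h\le\kappa_{k+1}$. There is a system with one more variable and with $L'\le35h$ that sweeps $3|\mathcal S|$ patterns. If $h=\kappa_{k+1}$, it sweeps $5|\mathcal S|$ patterns.*

*Proof.* Set $\beta=6/h$, so that $\beta L\le1/4$, and define

$$G'=\begin{pmatrix}G&\beta b\\ \beta b^T&3/h\end{pmatrix},\qquad b'=7\begin{pmatrix}b\\1\end{pmatrix}.$$

The Schur complement $3/h-\beta^2L$ is at least $3/(2h)$. Thus $G'$ is positive definite, and

$$L'=49\left(L+\frac{(1-\beta L)^2}{3/h-\beta^2L}\right)\le49\left(\frac1{24}+\frac23\right)h<35h.$$

Let $(x,z)$ be the new minimizer for the input $u'$, and put $t=7u'$. Then $x=x(u,\lambda)$ with $u=t-\beta z$. Put $q=t-\beta\varphi$, so that $c_{k+1}=q-3z/h$. By (2),

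$$z=\mathrm{sgn}(q)\min\Big\{\kappa_{k+1},\ \frac h3\max\{|q|-\lambda,0\}\Big\}.\tag{11}$$

Since $u-\beta\varphi=q-\beta z$, equation (10) gives

$$u=\eta\,(q-\beta z)\qquad\text{for some }\eta\in[1,4/3].\tag{12}$$

For $1\le\lambda\le2$, we obtain the following values at four thresholds of $q$.

| $q$ | $-\lambda-3$ | $-\lambda$ | $\lambda$ | $\lambda+3$ |
|---|---|---|---|---|
| $z$ | $-h$ | $0$ | $0$ | $h$ |
| $q-\beta z$ | $3-\lambda$ | $-\lambda$ | $\lambda$ | $\lambda-3$ |
| $u$ | $\ge1$ | $\le-1$ | $\ge1$ | $\le-1$ |

By (11), $|q-\beta z|\le|q|$. Therefore $|t-q|=\beta|\varphi|\le|u|/4\le|q|/3$. When $|t|\ge7$, it follows that $q$ has the sign of $t$ and that $|q|\ge21/4>\lambda+3$.

Now take a curve from $u'\le-1$ to $u'\ge1$. It crosses all four thresholds. For each two consecutive thresholds, it contains an arc that joins them and otherwise stays strictly between them. In the interiors of these three arcs, $z$ is respectively negative and free, zero, and positive and free, and its index is not critical. By the table, $u$ passes between $-1$ and $1$ on each arc. Every pattern of $\mathcal S$ therefore occurs strictly on each arc, and by persistence in its interior. This gives $3|\mathcal S|$ patterns.

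If $h=\kappa_{k+1}$, then $z=\pm h$ and its index is not critical whenever $|q|>\lambda+3$. At the start of the curve $u=t+6\le-1$, and at the end $u=t-6\ge1$. The arc before the first visit to $q=-\lambda-3$ and the arc after the last visit to $q=\lambda+3$ therefore give two more copies of $\mathcal S$. □

One further variable turns the input $u$ into a function of $\lambda$.

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, there is an instance of (1) in variables $(x,z)$, with square nonsingular $A$, such that each pattern in $\mathcal S$ occurs strictly for $x$ at some $\lambda$ where $z>0$.*

*Proof.* Put $u=2z/h-1$ and take the loss

$$\tfrac12x^TGx-u\,b^Tx+\frac{z^2}{4h}-\frac74z.$$

Its Hessian has Schur complement $1/(2h)-4L/h^2>0$. Up to a constant, the loss is therefore of least squares form with a square nonsingular matrix. Along the path, $x=x(u,\lambda)$, and (10) gives

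$$c_{k+1}=\frac74-\frac z{2h}+\frac{2\varphi}h=\frac32-\eta u\qquad\text{for some }\eta\in[1/6,1/4].$$

At $\lambda=2$, the inequality $z>0$ would give $c_{k+1}<7/4$, contrary to (2). So $u\le-1$ there. At $\lambda=1$, the inequality $z<h$ would give $c_{k+1}>5/4$, again contrary to (2). So $u\ge1$ there. As $\lambda$ decreases from $2$ to $1$, apply the sweeping property to the arc after the last point with $u=-1$. □

**Theorem 3.** *Suppose that $\nu\ge1$ of the bounds $\kappa_i$ can be listed so that each is at least $840$ times the preceding one, and only the last may be infinite. Then*

$$N(W)\ge5^{\nu-1}3^{n-\nu}.$$

*The example has a square nonsingular $A$. It can be chosen so that critical indices occur at only finitely many $\lambda$, and one at a time.*

*Proof.* Start from the empty system. Add the $n-\nu$ unlisted variables by Lemma 3.4, using values of $h$ in geometric progression with ratio $840=24\cdot35$. Choose them so small that each is at most $\min_i\kappa_i/840$. Next add the first $\nu-1$ listed variables with $h=\kappa_i$. Add the last one by Lemma 3.5. The resulting path has at least $5^{\nu-1}3^{n-\nu}$ patterns on intervals of positive length. By strictness, this remains true for all nearby $y$, and Lemma 3.1 gives the bound.

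For the last assertion, write $A^Ty=A^TAx+c$. A pattern prescribes one of $x_i$ and $c_i/\lambda$ for each index. For a critical index with a given sign of $c_i$, both are prescribed. If two indices are critical together, $A^Ty$ therefore lies in one of finitely many affine sets of dimension at most $n-1$, counting $\lambda$ as a parameter.

If one index is critical, then $A^Ty\in H+\lambda v$, where the pair $(H,v)$ comes from a finite list and $H$ is an affine set of dimension at most $n-1$. If the same pair occurs for two values of $\lambda$, then $v$ is parallel to $H$ and $A^Ty\in H$. It thus suffices to perturb $y$ off finitely many hyperplanes. □

These long paths contain neither the ties nor the degenerate indices excluded in [4].

### The growth rate

Let $N(n,R)$ be the maximum of $N(W)$ over positive weights with $\max_iw_i/\min_iw_i\le R$. Theorem 4 combines the preceding bounds.

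**Theorem 4.** *For model (1) under Assumption 3.1,*

$$\frac{3^n+1}2\le N(n,1)\le(n+1)^23^n.$$

*For every $R\ge1$, with $j=\min\{n-1,\lfloor\log_{840}R\rfloor\}$,*

$$3^{n-1}\left(\frac53\right)^j\le N(n,R)\le\min\left\{(n+1)(nR+1)3^n,\ \frac{5^n+2^{n+1}}3\right\}.$$

*In particular, $N(n,R_n)=3^{n+o(n)}$ if and only if $\log R_n=o(n)$, and $N(n,R_n)=\Theta(5^n)$ if $R_n\ge840^{n-1}$.*

*Proof.* Mairal and Yu [8, Theorem 1] give a Lasso instance with a square nonsingular design and $(3^n+1)/2$ segments. Scaling $y$ down makes the box inactive and preserves that count.

The upper bounds are Corollary 3.1 and Theorem 2. For the remaining lower bound, apply Theorem 3 to the weights $1,840,\dots,840^j$, with all other weights equal to $1$. If $\log R_n$ is not $o(n)$, then $j/n$ is bounded away from zero along a subsequence, and the rate along that subsequence exceeds three. □

Finally, we show that adding pieces to a penalty with compact domain does not raise the rate.

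**Theorem 5.** *Fix a convex piecewise linear function $\rho$ with finitely many pieces, and at least two. Let $M_n$ be the largest number of segments of (3) with $\rho_1=\dots=\rho_n=\rho$, over all least squares losses satisfying Assumption 3.1. There is a constant $C$, depending only on $\rho$, such that*

$$3^{n-1}\le M_n\le\begin{cases}Cn^23^n&\text{if the domain of }\rho\text{ is compact},\\ Cn^25^n&\text{in every case}.\end{cases}$$

*Proof.* **1. Lower bound.** Near an interior knot $\xi_0$, write

$$\rho(\xi_0+s)=\rho(\xi_0)+as+a'|s|,\qquad a'>0.$$

Choose $\xi_*$ in the interior of a piece with slope $a_*\ne0$. Make the invertible affine substitution

$$\xi_i=\xi_0+x_i\quad(1\le i<n),\qquad\xi_n=\xi_*+\Big(a'z-a\sum_{i<n}x_i\Big)\Big/a_*.$$

Near $(x,z)=0$, it gives $J(\xi)=\text{const}+a'(\|x\|_1+z)$.

Lemmas 3.4 and 3.5, with all bounds infinite, give a Lasso path on which $3^{n-1}$ patterns of $x$ occur strictly with $z>0$. Scale $y$ down so that these points lie in the above neighborhood, and multiply the loss by $a'$. Near each of them, the objective (3) is $a'$ times the Lasso objective plus a constant. They are therefore local, and hence global, minimizers of (3). Lemma 3.1 gives $M_n\ge3^{n-1}$.

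**2. Compact domain.** Apply Theorem 1 with $\Omega=n(\max\rho-\min\rho)$.

**3. General domain.** Call the leftmost and rightmost states *outer* and the others *inner*. Group the patterns on the path according to which coordinates occupy each outer state. There are $\binom nk2^{n-k}$ possible groups with $k$ inner coordinates.

Fix a group, and choose one minimizer for each of its patterns, at $\lambda^1>\dots>\lambda^K$. Let $\Gamma$ be the range of the slopes of $\rho$ times the range of its knots. In (5), an outer coordinate contributes zero and an inner coordinate contributes at most $\Gamma$. Thus $D(s,t)\le n\Gamma$ for all $s,t$.

For $s<t$, the identity $\lambda^sg^s=A^T(y-Ax^s)$ gives

$$E(s,t):=\frac{\lambda^sD(s,t)+\lambda^tD(t,s)}{\lambda^s-\lambda^t}=J(x^t)-J(x^s)-\frac{\|A(x^t-x^s)\|_2^2}{\lambda^s-\lambda^t}.$$

The first expression is nonnegative. The second, together with the Cauchy–Schwarz inequality, shows that

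$$E(s,t)\ge E(s,r)+E(r,t)\qquad(s<r<t).\tag{13}$$

Cut the sequence greedily into maximal runs that satisfy the hypothesis of Lemma 3.3. Suppose that there are $d>1$ runs. Each run except the last contains an index $s$ with $D(s,t)\ge\delta/2$, where $t$ is the first index of the next run. These $d-1$ intervals $[s,t]$ have disjoint interiors. With $\omega=1-\lambda^K/\lambda^1$, each of them satisfies

$$E(s,t)\ge\frac{\delta}{2(1-\lambda^t/\lambda^s)}\ge\frac\delta{2\omega}.$$

On the other hand, $E(1,K)\le2n\Gamma/\omega$. By (13), $d\le1+4n\Gamma/\delta$.

Lemma 3.3, applied to the inner coordinates, allows at most $(k+1)3^k$ patterns per run. Hence

$$M_n\le(n+1)\Big(1+\frac{4n\Gamma}\delta\Big)\sum_{k=0}^n\binom nk2^{n-k}3^k=(n+1)\Big(1+\frac{4n\Gamma}\delta\Big)5^n.\qquad\square$$

## 4. Concluding Remarks

By Lemma 3.2, a coefficient can pass from one sign to the opposite bound only while $\|x\|_1$ increases by at least $2\kappa_i$. The total increase along the path is at most $\sum_i\kappa_i$. Comparable bounds therefore allow few such passages, and the worst case stays within a polynomial factor of the classical Lasso. Widely separated bounds let each variable drive all the smaller ones through their whole range five times.

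We have not determined whether a polynomial factor is necessary for equal weights, nor the exact rate for intermediate exponential values of $R$. Theorem 4 concerns the worst weights with a given ratio and does not classify every individual $W$. For example, with one unconstrained variable and equal bounds on the others, our results place the rate only between three and five. The same gap remains in general for fixed penalties with unbounded domain.
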